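\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}

\newcommand{\D}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TV}{\mathrm{TV}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\title{\bfseries Optimal scoring rules for integral probability metrics\\ and $\phi$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

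\begin{document}
\maketitle

\begin{abstract}
Forecasts and fitted models are ranked by scoring rules, but their quality is often specified by a distance to the true distribution. We determine how closely a scoring rule can follow such a distance. The approximation factor of a rule is the largest ratio by which a forecast that it prefers can be farther from the truth than the alternative. We prove that the least factor is attained by a kernel score for integral probability metrics, under a measurability condition, and by the logarithmic score for $\phi$-divergences, uniformly over outcome spaces. No regularity is assumed of the competing rules. We also solve both problems for losses that use batches of $n$ observations. For total variation and every $1$-Wasserstein distance on $k$ points, the least factor is of order $\sqrt{1+k/n}$. On a continuous outcome space, no batch size gives a finite factor for the Wasserstein, Kolmogorov or Hellinger distance. All lower bounds are witnessed by two forecasters, one always much closer to the truth than the other, whose verification records have exactly the same distribution.
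\end{abstract}

\section{Introduction}

Proper scoring rules are the standard means of ranking probabilistic forecasts and a general source of loss functions for fitting distributions \citep{GR}. Propriety guarantees that the true distribution comes first. It says little about the order of the other candidates, and in practice all candidates are wrong. The review of \citet{WZ} stresses that this order depends on the rule, and that easily interpreted metrics are often awkward to use in estimation. This raises a basic question. Given the distance that matters to the user, which scoring rule follows it most closely, and how close is that?

Write $S(\bbP,\bbQ)$ for the expected score of the forecast $\bbP$ when the data come from $\bbQ$, with lower scores preferred. Let $D(\bbP,\bbQ)$ be the distance of interest. We look for a rule $S$ and the smallest constant $C$ such that
\begin{equation}\label{eq:factor}
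S(\bbP',\bbQ)\le S(\bbP,\bbQ)\quad\Longrightarrow\quad D(\bbP',\bbQ)\le C\,D(\bbP,\bbQ)
\end{equation}
for all $\bbP,\bbP',\bbQ$. The case $\bbP=\bbQ$ is strict propriety. There are two obvious ways to obtain Equation \ref{eq:factor}.

\begin{example}[Kernel scores]\label{ex:kernel}
Let $y\mapsto\psi_y$ be a feature map into a Hilbert space and put $\psi_\bbP=\int\psi_y\D\bbP(y)$. The kernel score $\|\psi_\bbP-\psi_y\|^2$ ranks forecasts by the maximum mean discrepancy (MMD) $\|\psi_\bbP-\psi_\bbQ\|$. The Brier score, the continuous ranked probability score (CRPS) and the energy score are of this type. Equation \ref{eq:factor} holds whenever $D\le\mathrm{MMD}\le CD$.
\end{example}

\begin{example}[Logarithmic score]\label{ex:log}
The score $-\log p(y)$, where $p$ is the density of $\bbP$, ranks forecasts by the Kullback--Leibler divergence. Equation \ref{eq:factor} holds whenever a multiple of this divergence lies between $D$ and $CD$.
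\end{example}

One might expect to do better. Equation \ref{eq:factor} constrains only the order of the expected scores, separately for each $\bbQ$, and there are about as many proper scoring rules as concave functions. We show that no improvement is possible. Example \ref{ex:kernel} is optimal for integral probability metrics (Theorem \ref{thm:ipm}), and Example \ref{ex:log} is optimal for $\phi$-divergences (Theorem \ref{thm:phi}).

The closest earlier results concern exact agreement. \citet{Friedman} called a rule \emph{effective} if it orders forecasts exactly as a metric does, and \citet{Nau} proved that the $L^1$ and $L^\infty$ metrics admit no such rule. \citet{WZ} show under a continuity assumption that a symmetric score divergence must come from a kernel score. The Kullback--Leibler divergence is the only $\phi$-divergence that is also a score divergence \citep{Csiszar}. These results leave open whether a factor of, say, two can always be achieved.

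\subsection{Approximation factors in estimation}

Equation \ref{eq:factor} is an oracle inequality under misspecification. In every model, a minimizer of the expected score is at most $C$ times as far from $\bbQ$ as any other member of the model.

Generative models are often trained with losses that act on a batch of observations, such as the Wasserstein distance to its empirical distribution. \citet{Bellemare} showed that this particular loss can have the wrong minimizer. \citet{FKW} characterized the divergences on finite spaces that are exactly expectations of batch losses. We allow arbitrary losses with batch size $n$ and find the least factor for every $n$. The total number of observations is unlimited throughout.

Procedures that compare candidates in pairs behave differently. Scheff\'e tests achieve the factor $3$ for total variation \citep{DL}, and $\rho$-estimators achieve a universal factor for the Hellinger distance \citep{BBS}. The optimality of the factor $3$ is studied by \citet{BKM} and, for general integral probability metrics, by \citet{Aiyer}. Our results show that no fixed loss function has such guarantees across models.

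\subsection{Approximation factors in forecast evaluation}

In the framework of \citet{MW}, a forecaster is verified through the joint distribution of forecasts and observations. We show that whenever a factor $C$ is unattainable, there are two forecasters with the same joint distribution, although one is more than $C$ times closer to the truth on every occasion. The lower bounds therefore apply to every summary of a forecaster's record, including calibration diagnostics and score decompositions.

\subsection{Structure of the paper}

Section \ref{sec:factors} defines approximation factors and indistinguishable forecasters. Section \ref{sec:families} contains the two characterizations. Section \ref{sec:applications} evaluates them for common distances, and Section \ref{sec:limits} discusses their scope. Proofs are given in the appendix.

\section{Approximation Factors}\label{sec:factors}

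Let $\cP$ be a convex set of probability measures on a measurable space $\cY$. By a \emph{distance} we mean a function $D:\cP\times\cP\to[0,\infty)$ that vanishes exactly on the diagonal.

\subsection{Definition}

\begin{definition}[Approximation factor]
A \emph{scoring rule with batch size $n\ge1$} is a function $S:\cP\times\cY^n\to[-\infty,\infty]$ such that
\[
S(\bbP,\bbQ)=\int S(\bbP,y_1,\dots,y_n)\D\bbQ(y_1)\cdots\D\bbQ(y_n)
\]
exists in $(-\infty,\infty]$ for all $\bbP,\bbQ\in\cP$. It \emph{has factor} $C\in[1,\infty)$ for $D$ if Equation \ref{eq:factor} holds on $\cP$. We write $C_n(D)$ for the infimum of the factors of all such rules, with $\inf\emptyset=\infty$.
\end{definition}

Ordinary scoring rules have $n=1$. The dependence on $\bbP$ is arbitrary and need not even be measurable.

\subsection{Indistinguishable Forecasters}

\begin{definition}
Let $(\bbP,\bbP',\bbQ)$ be a random element of $\cP^3$ with finitely many values. Given this triple, let $\bY=(Y_1,\dots,Y_n)$ be an iid sample from $\bbQ$. The triple is \emph{$n$-indistinguishable} if $(\bbP,\bY)$ and $(\bbP',\bY)$ have the same distribution. It has \emph{gap} $C$ if $D(\bbP',\bbQ)>C\,D(\bbP,\bbQ)$ almost surely.
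\end{definition}

Both forecasters face the same truth and the same observations. Over independent repetitions, their two records have the same law, however long they are.

\begin{example}
Apply a common uniformly random permutation to the probability vectors
\[
p=\tfrac13(1,1,1,0,0,0),\qquad p'=\tfrac13(0,0,0,1,1,1),\qquad q=\tfrac16(1,1,1,3,0,0).
\]
Each forecaster names a uniformly random set of three outcomes, and the observation is uniform and independent of that set. The triple is thus $1$-indistinguishable. Yet the total variation errors are always $1/2$ for the first forecaster and $2/3$ for the second.
\end{example}

\begin{lemma}\label{lem:gap}
If an $n$-indistinguishable triple with gap $C$ exists, then no scoring rule with batch size $n$ has factor $C$.
\end{lemma}

For both families of distances below, this turns out to be the only obstruction.

\section{Families of Distances}\label{sec:families}

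\subsection{Integral probability metrics}\label{sec:ipm}

An integral probability metric is a distance of the form $\sup_{f\in\mathcal F}|\int f\D(\bbP-\bbQ)|$ for a class $\mathcal F$ of test functions. We only use that
\[
D(\bbP,\bbQ)=\|\bbP-\bbQ\|
\]
for a norm on the vector space $V$ spanned by the differences of elements of $\cP$.

\subsubsection{Construction}

We say that $D$ has a \emph{mean embedding} if $\cP$ contains the point masses and $D(\bbP,\bbQ)=\|\psi_\bbP-\psi_\bbQ\|$ for a map $\psi$ from $\cY$ into a separable Banach space that is Bochner integrable under every $\bbP\in\cP$. This holds for every norm if $\cY$ is finite and $\cP$ is the full simplex. It also holds for the $1$-Wasserstein distance on the distributions with finite first moment on a Polish space. After arranging $\psi_{y_0}=0$ for some $y_0$, we may identify $\psi_\bbP$ with $\bbP-\delta_{y_0}\in V$.

A \emph{form of degree $m$} on $V$ is a function $N(v)=\tilde N(v,\dots,v)$ with $\tilde N$ symmetric and $m$-linear. A bounded form defines the scoring rule
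\begin{equation}\label{eq:SN}
S_N(\bbP,y_1,\dots,y_{m-1})=\sum_{j=0}^{m-1}(-1)^j\binom mj\tilde N(\psi_{y_1},\dots,\psi_{y_j},\psi_\bbP,\dots,\psi_\bbP)
\end{equation}
with batch size $m-1$. By independence and the binomial theorem,
\begin{equation}\label{eq:ESN}
S_N(\bbP,\bbQ)=N(\bbP-\bbQ)-(-1)^mN(\psi_\bbQ).
\end{equation}
If $m=2$ and $N$ is positive definite, then $S_N$ differs by a function of $y$ from the kernel score $N(\psi_\bbP-\psi_y)$.

\subsubsection{Characterization}

\begin{theorem}\label{thm:ipm}
Let $D(\bbP,\bbQ)=\|\bbP-\bbQ\|$, $n\ge1$ and $C\ge1$. Consider the following statements.
\begin{enumerate}[label=(\alph*)]
\item Some scoring rule with batch size $n$ has factor $C$ for $D$.
\item There is no $n$-indistinguishable triple with gap $C$.
\item There is a form $N$ of even degree $m$, with $2\le m\le n+1$, such that
\begin{equation}\label{eq:sandwich}
\|v\|^m\le N(v)\le C^m\|v\|^m\qquad\text{for all }v\in V.
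\end{equation}
\end{enumerate}
Then (a) implies (b), and (b) implies (c). If $D$ has a mean embedding, the three statements are equivalent, and $S_N$ has factor $C$.
\end{theorem}

A triple with gap $C$ also has a slightly larger gap. Hence, under a mean embedding, $C_n(D)$ is attained whenever it is finite.

For $n=1$ the only possible degree is $m=2$. Thus $C_1(D)$ is the least distortion with which the norm can be replaced by a Hilbertian one, and \emph{a kernel score is optimal among all scoring rules}. In particular, a finite factor exists only if $D$ is already within constant multiples of an MMD. A second observation brings no improvement, and more generally $C_{2j}(D)=C_{2j-1}(D)$.

The proof rests on the observation that Equation \ref{eq:factor} is a system of linear inequalities in $S$. The system is invariant under translations and dilations of $V$. We show that it has a translation invariant solution, and that such a solution is given by a polynomial in $\bbP-\bbQ$.

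\subsection{$\phi$-divergences}\label{sec:phi}

We now consider strictly positive probability vectors $p,q$ on $\{1,\dots,k\}$ and ask for a factor that does not depend on $k$. Fix an open interval $I$ with $1\in I\subseteq(0,\infty)$. In this subsection, Equation \ref{eq:factor} and indistinguishable triples are restricted to triples whose likelihood ratios $q_i/p_i$ and $q_i/p_i'$ all lie in $I$. The choice $I=(0,\infty)$ imposes no restriction. For $\phi:I\to\bbR$, put
\[
D_\phi(\bbP,\bbQ)=\sum_{i=1}^k p_i\,\phi(q_i/p_i).
\]
This is a \emph{$\phi$-divergence} if $\phi$ is convex, $\phi(1)=0$ and $D_\phi$ is positive off the diagonal. We write $C_n^*(D_\phi)$ for the supremum of $C_n(D_\phi)$ over $k$.

\subsubsection{Construction}

Let $\cG_n$ be the $(n+2)$-dimensional space of functions $g(t)=a\,t\log t+\sum_{r=0}^n b_rt^r$. To each $g\in\cG_n$ we associate the scoring rule
\begin{equation}\label{eq:Sg}
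S_g(\bbP,y_1,\dots,y_n)=-a\log p_{y_1}+\sum_{r=2}^n b_r\,p_{y_1}^{1-r}\,\one\{y_1=\dots=y_r\}.
\end{equation}
Its expectation differs from $D_g(\bbP,\bbQ)$ by a function of $\bbQ$ alone.

\subsubsection{Characterization}

All $\phi$-divergences are determined by the law of the likelihood ratio $q/p$ under $\bbP$. The rules $S_g$ compare two forecasts through the integrals of functions in $\cG_n$ against this law. The next result says that nothing else about it can be compared.

\begin{theorem}\label{thm:matching}
Let $\mu,\nu$ be finitely supported probability measures on $I$ with mean one such that $\int g\D\mu=\int g\D\nu$ for all $g\in\cG_n$. For every continuous $\phi:I\to\bbR$ and $\varepsilon>0$, there is an $n$-indistinguishable triple on some finite outcome space such that, almost surely,
\[
\Big|D_\phi(\bbP,\bbQ)-\int\phi\D\mu\Big|<\varepsilon\qquad\text{and}\qquad\Big|D_\phi(\bbP',\bbQ)-\int\phi\D\nu\Big|<\varepsilon.
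\]
\end{theorem}

Moment matching is a familiar source of lower bounds in distribution testing \citep{Valiant}. Here the two laws must agree exactly, and the forecasts must share one truth. The shared truth is what brings in the function $t\log t$.

\begin{theorem}\label{thm:phi}
Let $D_\phi$ be a $\phi$-divergence, $n\ge1$ and $C\ge1$. The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item For every $k$, some scoring rule with batch size $n$ has factor $C$ for $D_\phi$.
\item For no $k$ is there an $n$-indistinguishable triple with gap $C$.
\item There are $g\in\cG_n$ and $c\in\bbR$ such that
\begin{equation}\label{eq:phisandwich}
\phi(t)\le g(t)\le C\phi(t)+c\,(t-1)\qquad\text{for all }t\in I.
\end{equation}
\end{enumerate}
In this case $S_g$ has factor $C$. In particular, for $n=1$ the logarithmic score is optimal for all $\phi$-divergences simultaneously. If $\phi$ is differentiable at $1$ with $\phi'(1)=0$, and $\phi_1(t)=t\log t-t+1$, then
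\begin{equation}\label{eq:C1}
C_1^*(D_\phi)=\sup_{t\in I\setminus\{1\}}\frac{\phi(t)}{\phi_1(t)}\bigg/\inf_{t\in I\setminus\{1\}}\frac{\phi(t)}{\phi_1(t)}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:density}
Probability vectors can be viewed as histograms on $[0,1]$. This preserves $\phi$-divergences and indistinguishability. The lower bounds therefore hold on the class of densities on $[0,1]$ that are bounded away from zero and infinity. For $n=1$ the upper bound holds there as well, by integrating Equation \ref{eq:phisandwich}.
\end{remark}

\section{Applications}\label{sec:applications}

\subsection{Total Variation, Wasserstein and Kolmogorov Distances}

Write $W_p$ for the Wasserstein distance of order $p$. The total variation distance $\TV$ is $W_1$ for the discrete metric.

\begin{theorem}\label{thm:rates}
Let $\cP$ consist of all distributions on $k\ge2$ points.
\begin{enumerate}
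\item For every metric on these points,
\[
\sqrt{\frac{\lfloor k/2\rfloor}{e(n+1)}}\le C_n(W_1)\le\sqrt{e\Big(1+\frac{2k}n\Big)}.
\]
The upper bound holds for every integral probability metric.
\item For the Kolmogorov distance $D_{\mathrm K}$ on $k$ real numbers, and $m=2\lceil n/2\rceil$,
\[
\tfrac12(k-1)^{1/m}\le C_n(D_{\mathrm K})\le(k-1)^{1/m}.
\]
\item The Brier score is optimal for total variation, with $C_1(\TV)=\sqrt{2\lfloor k/2\rfloor\lceil k/2\rceil/k}$. On equally spaced real numbers, the CRPS is optimal for both $W_1$ and $D_{\mathrm K}$, with $C_1=\sqrt{k-1}$.
\end{enumerate}
\end{theorem}

A bounded factor for $W_1$ thus requires a batch size proportional to the number of outcomes, whatever the ground metric. For the Kolmogorov distance, a batch size of order $\log k$ is necessary and sufficient. On infinite spaces no batch is large enough.

\begin{theorem}\label{thm:infinite}
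Let $n\ge1$ and $p\in[1,\infty)$.
\begin{enumerate}
\item If $\cP$ contains the finitely supported distributions on an infinite metric space, then $C_n(W_p)=C_n(\TV)=\infty$. On an infinite subset of $\bbR$, also $C_n(D_{\mathrm K})=\infty$.
\item Let $\cP$ consist of all distributions on $[0,1]$, and let $D$ be the $L^p$ distance between distribution functions. Then $C_n(D)=1$ if $p$ is an even integer with $p\le n+1$, and $C_n(D)=\infty$ otherwise.
\end{enumerate}
\end{theorem}

Hence no debiasing or regularization of a minibatch loss can make it rank distributions by $W_p$ up to a constant. For $n=1$, the second part singles out the CRPS.

\subsection{Hellinger and Power Divergences}

The power divergences are generated by $\phi_\alpha(t)=(t^\alpha-1-\alpha(t-1))/(\alpha(\alpha-1))$, extended by continuity to $\alpha\in\{0,1\}$. Up to constant multiples, $\alpha=0,\frac12,1,2$ give the reverse Kullback--Leibler, squared Hellinger, Kullback--Leibler and $\chi^2$ divergences.

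\begin{theorem}\label{thm:power}
Let $n\ge1$.
\begin{enumerate}
\item For $I=(0,\infty)$, we have $C_n^*(D_{\phi_\alpha})=1$ if $\alpha\in\{1,\dots,n\}$, and $C_n^*(D_{\phi_\alpha})=\infty$ for every other real $\alpha$.
\item For $I=(0,B)$, the squared Hellinger distance has
\[
C_1^*=\frac{B\log B-B+1}{(\sqrt B-1)^2}.
\]
\item For every $\varepsilon>0$ there is an $n$-indistinguishable triple on a finite outcome space with $\TV(\bbP,\bbQ)\le\varepsilon$ and $\TV(\bbP',\bbQ)\ge1-\varepsilon$ almost surely.
\end{enumerate}
\end{theorem}

A factor of order $\log B$ is the familiar price of passing between Kullback--Leibler and Hellinger bounds for maximum likelihood \citep{BM}. The second part shows that no other scoring rule lowers it. The third part shows that the obstruction is not confined to small errors. A nearly perfect forecaster can have the same record, in law, as one whose forecasts are always nearly singular to the truth.

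\section{Limitations and Extensions}\label{sec:limits}

Approximation factors are worst-case quantities for a rule that is fixed before the candidates are known. A rule tailored to a particular model can do better on that model. Likewise, a statistic that uses both forecasts jointly, such as a Scheff\'e test, can separate indistinguishable forecasters.

We have only considered expected scores. The rules in Equations \ref{eq:SN} and \ref{eq:Sg} may have large variance or be expensive to evaluate when $n$ is large. Two questions are not settled here: the exact factor for a $\phi$-divergence at a fixed number of outcomes, and the factor for density forecasts when $n\ge2$, where the ties used in Equation \ref{eq:Sg} do not occur.

\appendix
\section*{Appendix}

\section{Proofs for Section \ref{sec:factors}}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
If $S$ has factor $C$, then $S(\bbP,\bbQ)<S(\bbP',\bbQ)$ at each of the finitely many values of the triple. The left-hand sides are then finite. Averaging gives $\bbE S(\bbP,\bY)<\bbE S(\bbP',\bY)$, which contradicts equality in distribution.
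\end{proof}

\section{Proofs for Section \ref{sec:ipm}}

\begin{proof}[Proof of Theorem \ref{thm:ipm}]
Lemma \ref{lem:gap} shows that (a) implies (b). If (c) holds, polarization gives
\begin{equation}\label{eq:polar}
|\tilde N(v_1,\dots,v_m)|\le\frac{m^m}{m!}\,C^m\|v_1\|\cdots\|v_m\|.
\end{equation}
Under a mean embedding, $S_N$ is therefore well defined. By Equation \ref{eq:ESN} it ranks forecasts by $N(\bbP-\bbQ)$, so it has factor $C$.

It remains to show that (b) implies (c). In Steps 1--4 we assume $0<\dim V<\infty$. Let $\Pi$ be the space of polynomials of degree at most $n$ on $V$, with any norm $|\cdot|$. Call $(p,p',q)\in V^3$ \emph{decisive} if $C\|p-q\|<\|p'-q\|$. A family $L=(L_p)_{p\in V}$ of elements of $\Pi$ \emph{respects} a set $F\subseteq V$ if
\begin{equation}\label{eq:respect}
L_p(q)\le L_{p'}(q)\qquad\text{for all decisive }(p,p',q)\in F^3.
\end{equation}

\emph{Step 1: Every finite $F$ is respected by some family, with strict inequalities.}
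Suppose not. By Gordan's theorem of the alternative, there is a random decisive triple $(p,p',q)$ in $F^3$ with $\bbE L_p(q)=\bbE L_{p'}(q)$ for every family $L$. That is,
\begin{equation}\label{eq:gordan}
\bbE[\one\{p=x\}\pi(q)]=\bbE[\one\{p'=x\}\pi(q)]\qquad\text{for all }x\in F,\ \pi\in\Pi.
\end{equation}
Choose $\bbQ_0$ in the relative interior of $\cP$ and $\varepsilon>0$ with $\bbQ_0+\varepsilon F\subseteq\cP$. For each measurable $A\subseteq\cY^n$, the function $q\mapsto(\bbQ_0+\varepsilon q)^{\otimes n}(A)$ belongs to $\Pi$. By Equation \ref{eq:gordan}, the triple $(\bbQ_0+\varepsilon p,\bbQ_0+\varepsilon p',\bbQ_0+\varepsilon q)$ is $n$-indistinguishable. It has gap $C$, contradicting (b).

\emph{Step 2: An a priori bound.}
Call a finite set $Z\subseteq V$ \emph{determining} if $\pi\mapsto\sum_{q\in Z}|\pi(q)|$ is a norm on $\Pi$. Every nonempty open set contains a determining set. Fix $a\in V$ with $\|a\|=1$ and a determining set $Z_0\subseteq\{q:C\|q\|<\|a-q\|\}$. Subtracting $L_0$ from every $L_p$ preserves Equation \ref{eq:respect}, so from now on all families have $L_0=0$. Put
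\[
\lambda(L)=\sum_{q\in Z_0}L_a(q).
\]
Call $z\in V$ \emph{controlled} if there are a finite set $F_z$ and a constant $K_z\ge0$ such that $|L_z|\le K_z\lambda(L)$ whenever $L$ respects $F_z$. The point $0$ is controlled. So is $a$, because $L_a\ge0$ on $Z_0$ when $L$ respects $\{0,a\}\cup Z_0$.

Let $x$ be controlled and let $0<\|z-x\|<1/(2C)$. Choose $b\in\{0,a\}$ with $\|b-x\|\ge1/2$. The triples $(x,z,q)$ and $(z,b,q)$ are decisive at $q=x$, and hence for all $q$ in some determining set $Z$ near $x$. If $L$ respects $F_x\cup F_b\cup Z\cup\{x,z,b\}$, then
\[
L_x(q)\le L_z(q)\le L_b(q)\qquad\text{for all }q\in Z.
\]
It follows that $z$ is controlled. Every point of $V$ can be reached from $0$ in finitely many such steps, so every point is controlled.

Let $\cK$ be the convex cone of families that respect $V$. It is closed in $\Pi^V$ with the product topology. By the bound just proved, $\lambda>0$ on $\cK\setminus\{0\}$, and $\cB=\{L\in\cK:\lambda(L)=1\}$ is compact.

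We claim that $\cB$ is nonempty. For finite $F\supseteq\{0,a\}\cup Z_0$, let $\cB_F$ be the compact set of families that respect $F$ and satisfy $\lambda(L)=1$ and $|L_z|\le K_z$ for all $z\in V$. Apply Step 1 to $F\cup\bigcup_{z\in F}F_z$. The resulting family has $\lambda(L)>0$ by strictness. Dividing by $\lambda(L)$ and setting $L_z=0$ for $z\notin F$ gives an element of $\cB_F$. The sets $\cB_F$ decrease as $F$ grows, so their intersection $\cB$ is nonempty.

\emph{Step 3: A translation invariant family.}
The aim is a reduction in the spirit of the Hunt--Stein theorem. We use the classical fixed ray argument for cones with a compact base \citep[compare][]{Furstenberg}. A map $\gamma(x)=sx+h$ with $s>0$ and $h\in V$ preserves decisive triples. Therefore
\[
(\gamma^*L)_p(q)=L_{\gamma(p)}(\gamma(q))-L_{\gamma(0)}(\gamma(q))
\]
defines a continuous linear bijection of $\cK$, and $(\gamma_1\gamma_2)^*=\gamma_2^*\gamma_1^*$. Write $\tau_h(x)=x+h$.

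By Zorn's lemma and compactness of $\cB$, there is a minimal nonzero closed convex subcone $\cK_0$ that is invariant under all $\tau_h^*$. For fixed $h$, the Schauder--Tychonoff theorem gives a fixed point of $L\mapsto\tau_h^*L/\lambda(\tau_h^*L)$ on $\cK_0\cap\cB$. This is an eigenvector of $\tau_h^*$, with some eigenvalue $\chi(h)>0$. Since translations commute, $\{L\in\cK_0:\tau_h^*L=\chi(h)L\}$ is again a nonzero invariant closed convex cone, and so equals $\cK_0$. In particular, $\chi(h+h')=\chi(h)\chi(h')$.

Dilations now force $\chi=1$. The number $\kappa(\gamma)=\max_{L\in\cB}\lambda(\gamma^*L)$ is finite and submultiplicative in $\gamma$. With $\sigma(x)=2x$ we have $\tau_{2^jh}=\sigma^j\tau_h\sigma^{-j}$, and hence
\[
\chi(h)^{2^j}\le\kappa(\tau_{2^jh})\le\kappa(\sigma)^j\,\kappa(\tau_h)\,\kappa(\sigma^{-1})^j\qquad\text{for all }j\ge1.
\]
Thus $\chi(h)\le1$. The same holds for $-h$, so $\chi(h)=1$.

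\emph{Step 4: The invariant family is polynomial.}
Take a nonzero $L\in\cK_0$ and put $G(v)=L_v(0)$. The identity $\tau_{-q}^*L=L$ gives
\begin{equation}\label{eq:G}
L_p(q)=G(p-q)-G(-q).
\end{equation}
In particular, $G$ is not identically zero. We have $G(0)=0$, and Equation \ref{eq:respect} with $q=0$ gives
\begin{equation}\label{eq:mono}
C\|u\|<\|v\|\quad\Longrightarrow\quad G(u)\le G(v).
\end{equation}
Hence $G$ is nonnegative and bounded on bounded sets.

By Equation \ref{eq:G}, each difference $\Delta_pG=G(\cdot+p)-G$ belongs to $\Pi$. So all differences of $G$ of order $n+2$ vanish. Fr\'echet's classical argument shows that $G$ is a polynomial of degree at most $n+1$. Indeed, suppose that all differences of order $j+1$ of a locally bounded function $f$ vanish. Then $\Delta_{h_1}\cdots\Delta_{h_j}f$ is a constant $A(h_1,\dots,h_j)$. The map $A$ is symmetric, additive in each argument and locally bounded, hence multilinear. All differences of order $j$ of $f(v)-A(v,\dots,v)/j!$ vanish, and induction on $j$ applies.

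Let $m\in\{1,\dots,n+1\}$ be the degree of $G$, and let $N(v)=\lim_{s\to\infty}s^{-m}G(sv)$ be its leading form. It is nonzero and nonnegative, so $m$ is even. It also inherits Equation \ref{eq:mono}. For unit vectors $u,v$ and $s>C$ this gives $N(u)\le s^mN(v)$. Hence the maximum of $N$ on the unit sphere is at most $C^m$ times its minimum. The minimum is therefore positive, and dividing by it gives Equation \ref{eq:sandwich}.

\emph{Step 5: Infinite dimension.}
Statement (b) is inherited by the convex hull of finitely many elements of $\cP$. So (c) holds on every finite-dimensional subspace of $V$. One degree $m$ works for all these subspaces: if each of the finitely many degrees failed on some subspace, all would fail on the sum of those subspaces. Extend the corresponding $m$-linear maps by zero to functions on $V^m$. They satisfy Equation \ref{eq:polar}, so by Tychonoff's theorem they converge pointwise along a subnet of the directed set of finite-dimensional subspaces. The limit is symmetric and $m$-linear, and its diagonal satisfies Equation \ref{eq:sandwich}.
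\end{proof}

\section{Proofs for Section \ref{sec:phi}}

\begin{lemma}\label{lem:relabel}
Let $p,p',q$ be probability vectors on $\{1,\dots,k\}$ with positive entries such that
\begin{equation}\label{eq:powersums}
\sum_{i:\,p_i=x}q_i^r=\sum_{i:\,p_i'=x}q_i^r\qquad\text{for all }x>0\text{ and }r=0,\dots,n.
\end{equation}
Applying a common uniformly random permutation to $p,p',q$ yields an $n$-indistinguishable triple.
\end{lemma}

\begin{proof}
The case $r=0$ shows that $p'$ is a rearrangement of $p$. So $\bbP$ and $\bbP'$ have the same law. Condition on $\bbP=u$. Independently for each level $x$, the numbers $q_i$ with $p_i=x$ are then assigned in uniformly random order to the sites $\{j:u_j=x\}$. The conditional probability of $\bY=(y_1,\dots,y_n)$ is the conditional expectation of $\prod_l\bbQ(\{y_l\})$. It is therefore a product, over the levels, of symmetric polynomials of degree at most $n$ in these numbers. The polynomials depend only on $u$ and $y_1,\dots,y_n$, and their values are determined by the power sums of orders up to $n$. By Equation \ref{eq:powersums}, conditioning on $\bbP'=u$ gives the same probability.
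\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:matching}]
\emph{Step 1: Reduction to a geometric grid.}
We show that, at the cost of arbitrarily small changes in $\int\phi\D\mu$ and $\int\phi\D\nu$, both measures may be taken to have rational weights and support in $\{\theta^s:s\in\mathbb Z\}\cap I$. Here $\theta>1$ is rational and $\theta^{\pm1}\in I$.

Choose $t_1,\dots,t_{n+2}\in I$ such that evaluation at these points is an isomorphism $\cG_n\to\bbR^{n+2}$. Mix both measures with the same small amount of a finitely supported law on $I$ that has mean one and charges every $t_j$. Now move each atom to the nearest power of $\theta$. As $\theta\downarrow1$, the previous integrals of all $g\in\cG_n$ can be restored by $o(1)$ changes to the weights at the rounded points $t_j$, and these weights stay positive. This restores mass and mean as well, since $1,t\in\cG_n$.

With $\theta$ and the supports fixed, the hypotheses of the theorem are linear equations in the weights. Their coefficients are rational once $t\log t$ is divided by $\log\theta$. Rational solutions are therefore dense among the nonnegative solutions.

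\emph{Step 2: Two arrays.}
Identify $\mu$ with the Laurent polynomial $\mu(T)=\sum_s\mu(\{\theta^s\})T^s$, and similarly for $\nu$. Then $\mu(\theta^r)=\int t^r\D\mu$, and the derivative at $T=\theta$ is $\int t\log t\D\mu/(\theta\log\theta)$. So $\mu(T)-\nu(T)$ vanishes at $1,\theta,\dots,\theta^n$, and to second order at $\theta$. Consequently,
\[
\mu(T)-\nu(T)=(T-\theta)R(T),\qquad R(\theta^r)=0\quad\text{for }r=0,\dots,n,
\]
for a Laurent polynomial $R$ with rational coefficients. Its exponents $s$ lie between the extreme exponents of $\mu-\nu$, so they satisfy $\theta^s\in I$.

Write $R=R_+-R_-$ by separating positive and negative coefficients. Choose $U(T)=uT$ or $U(T)=u/T$, with rational $u\ge0$, so that $W=\theta(R_++R_-)+U$ satisfies $W(1)=W(\theta)$. For $J\ge1$, put $A(Z)=1+Z+\dots+Z^{J-1}$ and
\begin{align*}
M(Z,T)&=A(Z)\mu(T)+\theta R_+(T)+\theta Z^JR_-(T)+U(T),\\
M'(Z,T)&=A(Z)\nu(T)+\theta R_-(T)+\theta Z^JR_+(T)+U(T).
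\end{align*}
Both have nonnegative rational coefficients. Since $1-Z^J=(1-Z)A(Z)$,
\begin{equation}\label{eq:key}
M(Z,T)-M'(Z,T)=A(Z)\,(T-\theta Z)\,R(T).
\end{equation}
Moreover, $M(1,T)=J\mu(T)+W(T)$ and $M'(1,T)=J\nu(T)+W(T)$. Both equal $w=J+W(1)$ at $T=1$ and at $T=\theta$.

\emph{Step 3: The forecasts.}
Let $m_{js}$ be the coefficient of $Z^jT^s$ in $M$. For each $(j,s)$, create $K m_{js}\theta^{-j}$ outcomes $i$ with
\[
p_i=\frac{\theta^j}{Kw},\qquad q_i=\frac{\theta^{j+s}}{Kw}.
\]
Construct $(p',q')$ from $M'$ in the same way. The positive integer $K$ is chosen to make all counts in both constructions integers. The entries of $p$ sum to $M(1,1)/w=1$ and those of $q$ to $M(1,\theta)/w=1$. The same holds for $p'$ and $q'$. All likelihood ratios lie in $I$.

The number of entries of $q$ equal to $\theta^l/(Kw)$ is $K\theta^{-l}$ times the coefficient of $Z^l$ in $M(Z,\theta Z)$. By Equation \ref{eq:key}, $M(Z,\theta Z)=M'(Z,\theta Z)$. We can therefore relabel the outcomes of the second construction so that $q'=q$.

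The sum of $q_i^r$ over the outcomes with $p_i=\theta^j/(Kw)$ is $K\theta^{j(r-1)}(Kw)^{-r}$ times the coefficient of $Z^j$ in $M(Z,\theta^r)$. By Equation \ref{eq:key}, $M(Z,\theta^r)=M'(Z,\theta^r)$ for $r=0,\dots,n$. Thus Equation \ref{eq:powersums} holds, and Lemma \ref{lem:relabel} gives an $n$-indistinguishable triple.

Permutations preserve $D_\phi$. Regarding $W$ as a measure on the grid, we have
\[
D_\phi(\bbP,\bbQ)=\frac{J\int\phi\D\mu+\int\phi\D W}{J+W(1)},\qquad
D_\phi(\bbP',\bbQ)=\frac{J\int\phi\D\nu+\int\phi\D W}{J+W(1)}.
\]
Since $W$ does not depend on $J$, the claim follows by taking $J$ large.
\end{proof}

We need a standard form of the Lagrange multiplier rule.

\begin{lemma}\label{lem:multiplier}
Let $\cK$ be a convex cone, let $A$ be a linear map taking $\cK$ onto a finite-dimensional vector space $E$, and let $f$ be a linear functional that is nonnegative on $\cK\cap\ker A$. Then $f\ge\eta\circ A$ on $\cK$ for some linear functional $\eta$ on $E$.
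\end{lemma}

\begin{proof}
Put $\beta(b)=\inf\{f(x):x\in\cK,\ Ax=b\}$. By surjectivity, $\beta(b)<\infty$. Also $\beta(b)\ge-f(x')$ for any $x'\in\cK$ with $Ax'=-b$. So $\beta$ is finite and sublinear, and it dominates a linear functional by the Hahn--Banach theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phi}]
If (c) holds, then $D_\phi\le D_g\le CD_\phi$, so $S_g$ has factor $C$ for every $k$. Lemma \ref{lem:gap}, whose proof uses only the values taken by the triple, shows that (a) implies (b).

Assume (b). Let $\cK$ be the cone of pairs $(\mu,\nu)$ of finitely supported nonnegative measures on $I$. Define
\[
A(\mu,\nu)=\Big(g\mapsto\int g\D(\mu-\nu),\ \int(t-1)\D\mu\Big)\in\cG_n^*\times\bbR,\qquad
f(\mu,\nu)=C\int\phi\D\mu-\int\phi\D\nu.
\]
The map $A$ is onto. Indeed, $\mu-\nu$ is an arbitrary finitely supported signed measure, and adding a common atom on either side of $1$ adjusts the last coordinate freely.

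A nonzero element of $\cK\cap\ker A$ satisfies the hypotheses of Theorem \ref{thm:matching} after normalization. If $f$ were negative there, that theorem would produce a triple with gap $C$. So Lemma \ref{lem:multiplier} applies and gives $g\in\cG_n$ and $c\in\bbR$ with
\[
C\int\phi\D\mu-\int\phi\D\nu\ge\int g\D(\mu-\nu)-c\int(t-1)\D\mu\qquad\text{on }\cK.
\]
The pairs $(0,\delta_t)$ and $(\delta_t,0)$ give Equation \ref{eq:phisandwich}.

Finally, let $n=1$. Equation \ref{eq:phisandwich} forces $g(1)=0$. Hence $D_g$ is $a$ times the Kullback--Leibler divergence, with $a>0$ because $D_g\ge D_\phi$. So $S_g$ is a positive multiple of the logarithmic score. If $\phi'(1)=0$, comparing derivatives at $t=1$ gives $g'(1)=0=c$. Then (c) says that $\phi\le a\phi_1\le C\phi$ for some $a>0$, which proves Equation \ref{eq:C1}.
\end{proof}

\section{Proofs for Section \ref{sec:applications}}

Averaging a form over a finite group of linear isometries preserves Equation \ref{eq:sandwich}. On $\ell_p^h$ we may therefore assume that a form of degree $2r$ is $N(v)=R(v_1^2,\dots,v_h^2)$, where $R$ is a symmetric form of degree $r$.

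\begin{proof}[Proof of Theorem \ref{thm:rates}]
\emph{Part 1.} The upper bound uses the construction of \citet{Barvinok}. Let $r=\lceil n/2\rceil$. The space of symmetric $r$-tensors over $V$ has dimension $d=\binom{k+r-2}{r}\le(e(1+k/r))^r$. Give it the norm $\sup_\xi|\langle\xi^{\otimes r},\cdot\rangle|$, where $\xi$ ranges over the dual unit ball of $V$. Then $v^{\otimes r}$ has norm $\|v\|^r$. By John's theorem, some Euclidean norm $|\cdot|$ lies between this norm and $\sqrt d$ times it. The form $N(v)=|v^{\otimes r}|^2$ has degree $2r\le n+1$ and satisfies Equation \ref{eq:sandwich} with $C=d^{1/(2r)}\le\sqrt{e(1+2k/n)}$.

For the lower bound, let $h=\lfloor k/2\rfloor$ and let $\rho$ be the ground metric. We recall why $V$ contains $\ell_1^h$ isometrically \citep{KMO}. Take a perfect matching $\{x_j,y_j\}_{j\le h}$ of least total length on $2h$ of the points. For any orientation of its edges, transport along them is cyclically monotone, because every reassignment is another perfect matching. Such transport is thus optimal, and $\sum_jv_j(\delta_{x_j}-\delta_{y_j})/\rho(x_j,y_j)$ has norm $\sum_j|v_j|$.

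If factor $C$ is attainable, Theorem \ref{thm:ipm} gives $R$ as above on this subspace, now with any degree $r$ such that $2r\le n+1$. If $x$ is a sum of at most $r$ coordinate vectors, then
\[
0\le R(x)\le C^{2r}\Big(\sum_i\sqrt{x_i}\Big)^{2r}\le C^{2r}r^{2r}.
\]
The polarization identity $r!\,\tilde R(x_1,\dots,x_r)=\sum_{E\subseteq\{1,\dots,r\}}(-1)^{r-|E|}R(\sum_{j\in E}x_j)$ and the bound $r!\ge(r/e)^r$ show that $|\tilde R|\le(2er)^rC^{2r}$ on coordinate vectors. Expanding multilinearly,
\[
h^{2r}\le R(1,\dots,1)\le h^r(2er)^rC^{2r}.
\]
Hence $C^2\ge h/(2er)\ge h/(e(n+1))$.

\emph{Part 2.} In the coordinates given by the distribution function, $V=\ell_\infty^h$ with $h=k-1$. The form $\sum_iv_i^m$ gives the upper bound. For the lower bound we follow \citet{NS}. Let $R$ correspond to the factor $C$, with degree $r\le m/2$. On zero-one vectors with $s$ ones, $R$ equals $\pi(s)$ for a polynomial $\pi$ of degree at most $r$. We have $\pi(0)=0$ and $1\le\pi(s)\le C^{2r}$ for $s=1,\dots,h$.

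Thus $b=\max_{[0,h]}|\pi'|\ge1$, and the range of $\pi$ on $[0,h]$ has length at most $C^{2r}+b$. Markov's inequality for polynomials gives $b\le r^2(C^{2r}+b)/h$. Therefore $h\le2r^2C^{2r}\le(2C)^{2r}\le(2C)^m$.

\emph{Part 3.} A permutation invariant quadratic form on $\{v\in\bbR^k:\sum_iv_i=0\}$ is a multiple of $\sum_iv_i^2$, which corresponds to the Brier score. If the positive and negative parts of $v$ both have mass one, this form has minimum $1/\lfloor k/2\rfloor+1/\lceil k/2\rceil$ and maximum $2$. Their ratio gives $C_1(\TV)$.

On equally spaced points, $W_1$ and $D_{\mathrm K}$ are multiples of the $\ell_1^{k-1}$ and $\ell_\infty^{k-1}$ norms of the difference of distribution functions. The symmetrized quadratic form is the sum of squares in these coordinates. It corresponds to the CRPS and has distortion $\sqrt{k-1}$ in both cases.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:infinite}]
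\emph{Part 1.} For $\TV$ and $D_{\mathrm K}$, restrict to $k$ points and let $k\to\infty$ in Theorem \ref{thm:rates}. For $W_p$, fix $k$ points and let $\tilde\rho$ be the shortest path metric on them for the edge lengths $\rho^p$. Let $\tilde W_1$ be the associated $1$-Wasserstein distance. Then $W_p^p\ge\tilde W_1$.

Equality holds when $\TV(\bbP,\bbQ)\le\min_x\bbP(\{x\})$. To see this, route an optimal $\tilde\rho$-transport from $(\bbP-\bbQ)_+$ to $(\bbP-\bbQ)_-$ along shortest paths. The outflow from each point is at most $\TV(\bbP,\bbQ)$. Sending these flows along their edges and leaving the remaining mass in place is a coupling of $\bbP$ and $\bbQ$ with $\rho^p$-cost $\tilde W_1(\bbP,\bbQ)$.

A rule with factor $C$ for $W_p$ thus has factor $C^p$ for $\tilde W_1$ on a convex neighborhood of the uniform distribution. The implication from (a) to (c) in Theorem \ref{thm:ipm} applies to this neighborhood. The proof of Theorem \ref{thm:rates} then gives $C^{2p}\ge\lfloor k/2\rfloor/(e(n+1))$ for every $k$, which is impossible.

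\emph{Part 2.} If $p\le n+1$ is an even integer, take $\psi_y=\one\{y\le\cdot\}\in L^p[0,1]$ and $N(v)=\int v^p$. The converse is a version of a result of \citet{Kurzweil}, and we give a direct proof. Suppose that Equation \ref{eq:sandwich} holds on $V$ with degree $m$. Distributions on regular grids show that $V$ contains every $\ell_p^h$ isometrically. The symmetrized form on $\ell_p^h$ is a function of the power sums of orders $2,4,\dots,m$. So vectors $u,v$ for which these sums agree satisfy $\|v\|_p\le C\|u\|_p$.

It follows that $\int t^p\D\nu\le C^p\int t^p\D\mu$ whenever $\mu,\nu$ are finitely supported nonnegative measures on the positive rationals with equal moments of orders $2,4,\dots,m$. For integer weights this is the previous statement, after padding with zeros. Rational weights follow by scaling, and real weights by density. Lemma \ref{lem:multiplier} now yields $g\in\operatorname{span}\{t^2,t^4,\dots,t^m\}$ with $t^p\le g(t)\le C^pt^p$ for all rational $t>0$. Letting $t\to0$ shows that $p\in\{2,4,\dots,m\}$.
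\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
\emph{Part 1.} If $\alpha\in\{1,\dots,n\}$, then $\phi_\alpha\in\cG_n$. Otherwise, suppose that Equation \ref{eq:phisandwich} holds. Comparing derivatives at $1$ gives $c=0$, so $\phi_\alpha\le g\le C\phi_\alpha$. For $\alpha\le0$ this fails because $g$ is bounded near zero and $\phi_\alpha$ is not. For $0<\alpha<1$, $g$ grows at most linearly and is therefore affine, which is impossible for a nonzero nonnegative function vanishing at $1$. For $\alpha>1$, $g$ grows like $t^\alpha$, which forces $\alpha\in\{2,\dots,n\}$.

\emph{Part 2.} Put $f(u)=\phi_1(u^2)$. Then $f(1)=f'(1)=0$, and $f''(u)=4+4\log u$ is increasing. By Taylor's formula,
\[
\frac{f(u)}{(u-1)^2}=\int_0^1(1-s)\,f''(1+s(u-1))\D s
\]
is increasing in $u$. Its limit as $u\to0$ is $1$. Equation \ref{eq:C1} with $\phi(t)=(\sqrt t-1)^2$ gives the claim.

\emph{Part 3.} Take $I=(0,\infty)$ and $\phi(t)=|t-1|/2$. Let $\mu=\delta_1$ and $\nu=(B\delta_{1/B}+\delta_B)/(B+1)$. Both have mean one, $\int\phi\D\mu=0$, and $\int\phi\D\nu=(B-1)/(B+1)>1-\varepsilon/2$ for large $B$.

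We claim that for every $\eta>0$ there is a finitely supported signed measure $\sigma$ on $I$ with
\[
\int(1+t)\D|\sigma|\le\eta\qquad\text{and}\qquad\int g\D\sigma=\int g\D(\nu-\mu)\quad\text{for all }g\in\cG_n.
\]
Otherwise, separating a point from a convex set in $\cG_n^*$ gives a nonzero $g\in\cG_n$ with
\[
\eta\sup_{t>0}\frac{|g(t)|}{1+t}\le\int g\D(\nu-\mu).
\]
Then $g$ grows at most linearly, so it is affine. The right-hand side is thus zero, and $g=0$, a contradiction.

The measures $\mu+\sigma_+$ and $\nu+\sigma_-$ have equal integrals on $\cG_n$. Add to both the same atom at $1/2$ or $3/2$, of mass at most $2\eta$, so that $t-1$ integrates to zero, and normalize. The results satisfy the hypotheses of Theorem \ref{thm:matching}. Their integrals of $\phi$ differ from those of $\mu$ and $\nu$ by $O(\eta)$. Taking $\eta$ small and applying that theorem completes the proof.
\end{proof}

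\end{document}
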